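# The Decay Exponent of Binary Relay Trees with Worst-Case Sensor Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary hypothesis testing in a balanced binary relay tree with $N$ identical, conditionally independent, noisy binary sensors, of which any $qN$ may fail. The failed set may depend on the fusion rules, but not on the hypothesis, the measurements, or the relays' coin flips. Each relay sends one of $m$ symbols, silence included, using an arbitrary node-dependent rule with private randomness. When failures are independent, one-bit messages are known to give error probability $2^{-\Theta(\sqrt N)}$. We show that under worst-case failures, for fixed $m\ge3$ and $q\in(0,1)$, the optimal error probability $P_N$ satisfies
$$\log P_N^{-1}=N^{(m-2+o(1))/\log\log N},$$
with binary logarithms. Thus no fixed alphabet gives a polynomial decay exponent, however small the fixed fraction $q$ is. With one-bit messages the exponent is at most polylogarithmic. We also determine the rate when $q$ vanishes subpolynomially, and show that for fixed $q$ the smallest alphabet that restores the exponent $\sqrt N$ has $\Theta(\log\log N)$ symbols.

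## 1. Introduction

In *decentralized detection* [1], sensors compress their measurements into short messages, from which a fusion center must decide between two hypotheses. How fast the error probability $P_N$ decays with the number $N$ of sensors depends on the network. We call $\log P_N^{-1}$ the *decay exponent*.

In the *parallel architecture* the exponent is linear in $N$ [2]. Losing a fixed fraction of identical sensors only changes the constant, and it does not matter which sensors are lost. In a *tandem* the decay is subexponential [3]. Trees of *bounded height* retain exponential decay [4], and random failures in such trees are analyzed in [5].

For balanced binary relay trees, whose height is unbounded, one-bit likelihood-ratio fusion gives the exponent $\Theta(\sqrt N)$ [6]. Zhang, Pezeshki, Moran, Howard, and Chong [7] showed that this order survives when the sensors are *crummy*, that is, when each fails independently with a fixed probability. Independent relay and link failures are treated in [8]. Without failures, larger alphabets do better: Kanoria and Montanari [9] obtain the exponent $N^{1-O(1/m)}$ from $m$ symbols and sufficiently accurate sensors.

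These results do not say whether a tree tolerates the loss of a fraction of its sensors, or only a loss that is scattered at random. Minimax detection theory [10], [11] does not settle the matter, because it constrains each sensor separately, whereas here only the total number of failures is constrained. Work on Byzantine nodes in trees [12] concerns how many falsified decisions blind the fusion center.

In this paper the failed sensors form an arbitrary set of at most $qN$ leaves. We optimize over all node-dependent, privately randomized rules with $m$ symbols. For fixed $q\in(0,1)$ we prove the following.

- For fixed $m\ge3$, the optimal exponent is $N^{(m-2+o(1))/\log\log N}$ (Theorems 1 and 2). The constant $m-2$ depends neither on $q$ nor on the quality of the sensors.
- With the one-bit messages of [7], every strategy has exponent $O(\log^3N)$ (Theorem 3).
- The smallest alphabet that achieves the exponent $\sqrt N$ has between $(\frac12-o(1))\log\log N$ and $(2+o(1))\log\log N$ symbols (Theorem 4).

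The restriction to private randomness is needed. Shared randomness that is independent of the failed set restores a polynomial exponent (Proposition 8).

Our converse labels each symbol by how cheaply it can be produced under the wrong hypothesis. Labeling states by the extreme inputs that reach them, and exploiting the scarcity of labels, is an idea from lower bounds for deterministic counting in data streams [13], [14]. For two symbols, the obstruction is akin to the length–width inequality of Moore and Shannon [15]. The main new step is a random-threshold argument on the tree (Proposition 1), which yields the exact constant. The matching strategy combines cancellation of opposite votes, as in three-state majority protocols [16], with a truncated Horton–Strahler number [17].

## 2. Problem Formulation

Throughout, $\log$ is the binary logarithm. The tree has height $h$ and $N=2^h$ leaves. Sensors are at level $0$ and the fusion center is at level $h$. The hypotheses $H_0$ and $H_1$ are equally likely.

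Each sensor observes a bit, independently of the others given the hypothesis. Its Type I and Type II error probabilities are constants $\alpha_0,\beta_0>0$ with
$$\sigma:=1-\alpha_0-\beta_0>0.$$
A working sensor sends its bit and a failed sensor is silent. Relays do not fail.

An *$m$-symbol strategy* gives each relay a rule that maps its two incoming messages to one of $m$ symbols. Silence, if used, counts as a symbol. The fusion center's rule outputs a decision. Rules may be randomized, independently across nodes, and may depend on the node and on $N,q,\alpha_0,\beta_0$. The *message model of* [7] is the special case of $m=3$ in which a relay is silent if both children are silent and sends a bit otherwise.

Let $S$ be the set of working sensors, and let $\mathbb P_\theta^S$ denote probability under $H_\theta$. Define
$$P_N(m,q)=\inf_{\text{strategies}}\ \max_{|S|\ge(1-q)N}\ \tfrac12\left(\mathbb P_0^S(\text{decide }1)+\mathbb P_1^S(\text{decide }0)\right)$$
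and $E_N(m,q)=\log P_N(m,q)^{-1}$. Every vector of observations has probability at least $\min(\alpha_0,\beta_0)^N$ under both hypotheses. Hence
$$E_N(m,q)=O(N).\tag{1}$$

We allow $m$ and $q$ to depend on $N$, assuming that for some constant $\bar q$,
$$0<q\le\bar q<1\quad\text{and}\quad\lambda:=\log\frac{h}{\log(2/q)}\to\infty.\tag{2}$$
The second condition says that $q=N^{-o(1)}$. For fixed $q$ we have $\lambda\sim\log\log N$.

To see why the location of failures matters, suppose that the levels alternate between AND and OR, and that a relay with one silent child forwards the other child's bit. Choose $j$ with $2^{-j}\le q$. Among the $4^j$ nodes that lie $2j$ levels below the root, there are $2^j$ that force the decision $0$ by all sending $0$. Let all sensors but one fail below each of these nodes. Then the Type II error probability is at least $\beta_0^{2^j}$, regardless of $N$. We next develop a way to find harmful failure patterns for an arbitrary strategy.

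## 3. The Evolution of Cost and Failure Fraction

In Section 4 we attach a cost to each working set. A low cost will mean that the set's typical messages can also be produced, with appreciable probability, under the other hypothesis. Only three properties of these costs are needed.

An *$m$-valued cost system* on a balanced binary tree assigns to each node $v$ a function $g_v$, from the sets of leaves below $v$ to $[1,\infty)$, such that:

- **(C1)** $g_v(\emptyset)=1$, and $g_v\equiv1$ if $v$ is a leaf;
- **(C2)** $g_v$ takes at most $m$ distinct values;
- **(C3)** if $v$ has children $a,b$, then $g_v(S_a\cup S_b)\le g_a(S_a)+g_b(S_b)$ for all sets $S_a,S_b$ below $a,b$.

The *density* $d(S)$ of a set below $v$ is the fraction of the leaves below $v$ that it contains. For $w\ge1$, the least failure fraction available at cost $w$ is
$$T_v(w)=\min\{1-d(S):g_v(S)\le w\}.$$
This function is nonincreasing, and $T_v(w)=T_v(w')$ if $g_v$ has no value in $(w,w']$. By (C3),
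$$T_v(w+w')\le\tfrac12\big(T_a(w)+T_b(w')\big).\tag{3}$$

Let $\Gamma_m(k,\varepsilon)$ be the supremum of $\min\{g_{\rm root}(S):d(S)\ge1-\varepsilon\}$ over all $m$-valued cost systems of height $k$. Thus $\Gamma_m(k,\varepsilon)\le W$ if and only if $T_{\rm root}(W)\le\varepsilon$ in every such system.

Property (C3) lets the cost double at every level. The next proposition shows that, with few values, most doublings can be avoided at the price of a few more failures.

*Proposition 1:* Consider an $m$-valued cost system with $m\ge3$. Let $n,\ell\ge1$ be integers, and let $B>0$, $\Lambda\ge1$, and $W\ge\Lambda2^\ell$. Put
$$W'=W(\Lambda2^B)^n(1+1/\Lambda)^\ell.$$
Then every node $v$ at level at least $\ell$ satisfies
$$T_v(W')\le2^{-\ell}\sum_uT_u(W)+\exp\left(-\frac n2\,2^{-(m-2)\ell/(nB)}\right),$$
where $u$ ranges over the descendants $\ell$ levels below $v$.

*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $[0,B]$. For $0\le t\le\ell$ define thresholds
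$$w_0(t)=2^t,\qquad w_j(t)=W(\Lambda2^B)^{j-1}2^{U_j}(1+1/\Lambda)^t\quad(1\le j\le n).$$
We have $w_n(\ell)\le W'$ and $w_{j-1}(t)\le w_j(t)/\Lambda$. Therefore
$$w_j(t-1)+w_{j-1}(t-1)\le w_j(t)\qquad(j,t\ge1).\tag{4}$$

Independently, choose a path $v=v_\ell,v_{\ell-1},\dots,v_0$ by repeatedly moving to a uniformly random child. We use two definitions.

- An index $j\ge1$ is *blocked* at time $t$ if $g_{v_t}$ has a value in $(w_j(t),2w_j(t)]$. Index $0$ is never blocked.
- An index $j\ge0$ is *clear* at time $t$ if $g_{v_t}$ has no value in $(w_0(t),w_j(t)]$. Index $0$ is always clear.

Let $J_t$ be the largest clear index at time $t$, and write $D_t(j)=T_{v_t}(w_j(t))$. Then
$$D_t(j)=D_t(\max\{j,J_t\}).\tag{5}$$

Fix $t\ge1$, and let $\mathbb E'$ denote the average over the choice of the child $v_{t-1}$. If $j$ is not blocked at time $t$, then
$$D_t(j)\le\mathbb E'D_{t-1}(j).\tag{6}$$
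For $j=0$ this is (3). For $j\ge1$ it follows from (3) and
$$D_t(j)=T_{v_t}(2w_j(t))\le T_{v_t}(2w_j(t-1)).$$
For any $j\ge1$, we can also use (4), apply (3) with the children in both orders, and average. This gives
$$D_t(j)\le\tfrac12\mathbb E'D_{t-1}(j)+\tfrac12\mathbb E'D_{t-1}(j-1).\tag{7}$$

Now take independent fair bits $\xi_{j,t}$, and define indices backward in time by $I_\ell=n$ and
$$I_{t-1}=\max\Big\{J_{t-1},\ I_t-\mathbf 1\{I_t\text{ is blocked at time }t\text{ and }\xi_{I_t,t}=1\}\Big\}.$$
The index $I_t$ is determined by the $U_j$, the nodes $v_\ell,\dots,v_t$, and the bits with time greater than $t$. Hence (5)–(7) give $\mathbb ED_t(I_t)\le\mathbb ED_{t-1}(I_{t-1})$. Since $w_j(0)\ge W$ for $j\ge1$, we obtain
$$T_v(W')\le\mathbb ED_0(I_0)\le\mathbb ET_{v_0}(W)+\mathbb P(I_0=0).$$

It remains to bound the last probability. Condition on the path from now on. For $1\le j\le n$, let $C_j$ be the set of times $t\in\{1,\dots,\ell\}$ such that $j$ is blocked at time $t$ and is not clear at any time $s<t$. The set $C_j$ depends only on $U_j$.

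Suppose that $I_0=0$. Given $j\ge1$, let $t$ be the smallest time with $I_t\ge j$. Then $t\ge1$, $I_t=j$, the index $j$ is blocked at time $t$, and $\xi_{j,t}=1$. Moreover, $J_s\le I_s<j$ for all $s<t$, so $t\in C_j$. Thus for every $j$ there is some $t\in C_j$ with $\xi_{j,t}=1$. These $n$ events are independent, so Jensen's inequality gives
$$\mathbb P(I_0=0)\le\prod_{j=1}^n\left(1-\mathbb E2^{-|C_j|}\right)\le\exp\left(-n\,2^{-\frac1n\sum_j\mathbb E|C_j|}\right).\tag{8}$$

If $t\in C_j$ is not the largest element of $C_j$, then $j$ is blocked and not clear at time $t$. In that case $g_{v_t}$ takes the value $1$, a value in $(w_0(t),w_j(t)]$, and a value in $(w_j(t),2w_j(t)]$. The last of these is among the at most $m-2$ values of $g_{v_t}$ other than the two smallest.

For a fixed time $t$ and value $y$, the condition $y\in(w_j(t),2w_j(t)]$ confines $\log w_j(t)$ to the interval $[\log y-1,\log y)$. The variables $\log w_j(t)$, $1\le j\le n$, are uniform on nonoverlapping intervals of length $B$. So the expected number of $j$ satisfying the condition is at most $1/B$. It follows that
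$$\sum_j\mathbb E|C_j|\le n+\frac{(m-2)\ell}{B}.$$
Substituting this in (8) completes the proof. ∎

*Proposition 2:* For every $\eta>0$ there is an $L_0$ with the following property. If $m\ge3$, $0<\varepsilon\le1/2$, and $L:=k/\log(1/\varepsilon)\ge L_0$, then
$$\log\Gamma_m(k,\varepsilon)\le(1+\eta)\frac{(m-2)k}{\log L}.$$

*Proof.* Set
$$B=\log L,\qquad\Lambda=B^2,\qquad\ell=\left\lceil\frac{k}{B^2}\right\rceil,\qquad n=\left\lceil\frac{(1+\eta/2)(m-2)\ell}{B^2}\right\rceil.$$
Divide the levels into $R=\lceil k/\ell\rceil\le B^2+1$ groups of at most $\ell$ consecutive levels. Start with $W=\Lambda2^\ell$, for which $T_u(W)=0$ at every leaf, and apply Proposition 1 to each group in turn. A shorter group only improves its bounds. We obtain
$$T_{\rm root}(W^*)\le R\exp\left(-\tfrac n2L^{-1/(1+\eta/2)}\right),\tag{9}$$
where
$$\log W^*=\ell+\log\Lambda+R\big(n(B+\log\Lambda)+2\ell/\Lambda\big).$$

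Let $L\to\infty$. Since $k\ge L$, we have $k/B^4\to\infty$ and $R\ell\sim k$. Hence, uniformly in $m$ and $\varepsilon$,
$$\log W^*\le(1+\eta/2+o(1))\frac{(m-2)k}{B}.$$
Also $n\ge k/B^4=L\log(1/\varepsilon)/B^4$. So the right side of (9) is at most $R\varepsilon^Q$, where
$$Q=\frac{L^{1-1/(1+\eta/2)}}{2B^4}.$$
For large $L$ we have $R\varepsilon^Q\le\varepsilon R2^{1-Q}\le\varepsilon$. ∎

With two values the cost grows much more slowly.

*Proposition 3:* For $0<\varepsilon<1$, we have $\Gamma_2(k,\varepsilon)\le(k+1)/\varepsilon$.

*Proof.* Let $w_v=\max g_v$ and $f_v=T_v(1)$, and note that $T_v(w_v)=0$. We show by induction that $w_vf_v\le t+1$ at level $t$. At a leaf, $f_v=0$.

Let $v$ be at level $t\ge1$, with children $a,b$ such that $w_b\le w_a$. The claim is trivial if $w_v\le2$. If $2<w_v\le1+w_b$, then (3) gives $f_v=T_v(2)\le(f_a+f_b)/2$. Hence
$$w_vf_v\le1+\tfrac12(w_af_a+w_bf_b)\le t+1.$$
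If $w_v>1+w_b$, then $f_v=T_v(1+w_b)\le f_a/2$. Since $w_v\le2w_a$, we get $w_vf_v\le w_af_a\le t$.

At the root, therefore, either $f_v\le\varepsilon$ or $w_v\le(k+1)/\varepsilon$. ∎

## 4. Error Probability Bounds

We first turn these estimates into a bound on every strategy. Fix an $m$-symbol strategy with $m\ge2$. Let $\mu^\theta_{v,S}$ be the law of the message of $v$ under $H_\theta$, when $S$ is the working set below $v$. Put $M=\max\{m,3\}$ and
$$A=1+(h+1)\log(4M)+\log\frac1{\min(\alpha_0,\beta_0)}.$$

*Proposition 4:* For each $\theta\in\{0,1\}$ there is an $m$-valued cost system with the following property. For every $v$ and $S$, there are a symbol $s$ and a set $S'$ below $v$ such that
$$\mu^\theta_{v,S}(s)\ge2^{-A}\qquad\text{and}\qquad\mu^{1-\theta}_{v,S'}(s)\ge2^{-2Ag_v(S)}.$$

*Proof.* Let $\pi_t=(4M)^{t-h-1}$. For $v$ at level $t$, call $s$ *likely* for $S$ if $\mu^\theta_{v,S}(s)\ge\pi_t$. A likely symbol exists because $\pi_t\le1/M$. Define
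$$c_v(s)=-\log\max_{S'}\mu^{1-\theta}_{v,S'}(s),\qquad G_v(S)=\max\{c_v(s):s\text{ is likely for }S\}.$$
Here $S'$ ranges over all sets below $v$, with no restriction on density.

At a leaf, $G_v\le A$. At any other node, $G_v$ takes at most $m$ values, one for each symbol. When $S=\emptyset$, the message has the same law under both hypotheses, so $G_v(\emptyset)\le\log(1/\pi_t)\le A$.

Let $v$ have children $a,b$, and let $s$ be likely for $S_a\cup S_b$. Under $H_\theta$, the probability that some child sends a symbol that is not likely is at most $2M\pi_{t-1}=\pi_t/2$. Hence there are likely symbols $x$ at $a$ and $y$ at $b$ that $v$ maps to $s$ with probability at least $\pi_t/2$. Combining the maximizing sets for $x$ and $y$, and using the independence of the two subtrees, we get
$$c_v(s)\le c_a(x)+c_b(y)+\log(2/\pi_t).$$
Thus $G_v(S_a\cup S_b)\le G_a(S_a)+G_b(S_b)+A$.

It follows that $g_v=\max\{1,(G_v+A)/(2A)\}$ satisfies (C1)–(C3). Any likely symbol has the two required properties. ∎

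The set $S'$ may omit almost all the sensors below $v$. We can afford this in a small fraction of the subtrees, and a second cost system, on the top of the tree, tells us which ones to choose.

*Proposition 5:* Let $\varepsilon=q/2$ and $1\le j<h$. If $\Gamma_m(j,\varepsilon)\le\varepsilon2^j$, then
$$E_N(m,q)\le4A\,2^j\,\Gamma_m(h-j,\varepsilon).$$

*Proof.* Let $W=\Gamma_m(h-j,\varepsilon)$, and let $V$ be the set of $2^j$ nodes at level $h-j$. By Proposition 4, for each $v\in V$ and each $\theta$ there is a symbol $s_v^\theta$ that $v$ sends with probability at least $2^{-2AW}$ in both of these situations:

1. under $H_\theta$, for some working set of density at least $1-\varepsilon$;
2. under $H_{1-\theta}$, for some unrestricted working set.

At each node above $V$, fix a most probable output for every input pair. For $Z\subseteq V$, let the nodes in $Z$ send $s_v^1$ and the other nodes of $V$ send $s_v^0$. Let $\varphi_u(Z)$ be the resulting message at a node $u$ when the fixed outputs are used. For sets $Z,Z'$ of nodes of $V$ below $u$, define
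$$\tilde g_u(Z)=\max\Big\{1,\ \min\{|Z'|:\varphi_u(Z')=\varphi_u(Z)\}\Big\}.$$
This is an $m$-valued cost system on the top tree of height $j$. Indeed, (C1) and (C2) are immediate, and (C3) holds because reproducing the messages of both children reproduces the message of the parent.

By the assumption on $\Gamma_m(j,\varepsilon)$, there are sets $Z,Z'\subseteq V$ that lead to the same decision and satisfy
$$|Z|\ge(1-\varepsilon)2^j,\qquad|Z'|\le\varepsilon2^j.$$
If that decision is $0$, we produce the messages specified by $Z$ under $H_1$, using situation 1 on $Z$ and situation 2 elsewhere. If it is $1$, we produce the messages specified by $Z'$ under $H_0$, using situation 2 on $Z'$ and situation 1 elsewhere.

In either case the failed fraction is at most $2\varepsilon=q$. Each fixed output occurs with probability at least $1/m\ge2^{-A}$ on its input pair. So the total error probability for this working set is at least
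$$\tfrac12\left(2^{-2AW}2^{-A}\right)^{2^j}\ge2^{-4AW2^j}.\qquad∎$$

**Theorem 1.** *Assume (2), and let $m\ge3$ depend on $N$ in any way. Then*
$$\log E_N(m,q)\le(1+o(1))\frac{(m-2)\log N}{\lambda}.$$

*Proof.* Fix $\eta>0$. If $m-2>\lambda/(1+\eta)^2$, then (1) gives
$$\log E_N\le h+O(1)\le(1+o(1))(1+\eta)^2(m-2)h/\lambda.$$

Otherwise, take $\varepsilon=q/2$ and $j=\lceil h/\lambda^2\rceil$. Since $j/\log(1/\varepsilon)\ge2^\lambda/\lambda^2\to\infty$, Proposition 2 gives, for large $N$,
$$\log\Gamma_m(j,\varepsilon)\le\frac{(1+o(1))\,j}{1+\eta}\le j-\log(1/\varepsilon).$$
Thus Proposition 5 applies. Using Proposition 2 again,
$$\log E_N\le\log(4A)+j+(1+\eta+o(1))\frac{(m-2)h}{\lambda}.$$
Here $m\le\lambda+2$ and $\lambda\le\log h$, so $\log(4A)=O(\log h)$. The first two terms are therefore $o(h/\lambda)$. Since $\eta$ is arbitrary, the theorem follows. ∎

We now construct a matching strategy. Its lowest levels make false alarms rare for every failure pattern, while keeping a positive density of true alarms.

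*Proposition 6:* For large $h$ there are three-symbol rules on a subtree of height $k_0=O(\log^4h)$ that output a bit $Y$ with the following properties. For every working set, of density $d$,
$$\mathbb P_0(Y=1)\le N^{-2},\qquad\mathbb P_1(Y=1)\ge\sigma d-O(1/\log h).$$
If $d=1$, then also $\mathbb P_1(Y=0)\le1/N$.

*Proof.* Let $k=\lceil2\log\log h\rceil$. The rules have three stages.

*Cancellation.* The first $2\cdot4^k$ levels use the symbols $-1,0,1$. A relay at level $1$ first recodes each sensor message. The bit $1$ becomes $1$ with probability $1-\alpha_0$, and the bit $0$ becomes $-1$ with probability $\alpha_0$. In all other cases, including silence, the result is $0$. For a working sensor the result has mean $0$ under $H_0$ and mean $\sigma$ under $H_1$.

A relay with inputs $x,y$ sends $(x+y)/2$ if this is an integer. Otherwise it sends $x$ or $y$ with equal probability. The mean of its message is the average of the means of its inputs. So under $H_1$, a node whose working set has density $d$ sends $1$ with probability at least $\sigma d$.

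Under $H_0$ every message has mean zero, so each node $v$ sends $1$ and $-1$ with the same probability $p_v$. For children $a,b$,
$$p_v=p_ap_b+\tfrac12p_a(1-2p_b)+\tfrac12p_b(1-2p_a)=\tfrac12(p_a+p_b)-p_ap_b.$$
The right side is nondecreasing in each argument on $[0,1/2]^2$. Starting from $p\le1/4$ and using $p-p^2\le p/(1+p)$, we get $p_v\le1/(t+4)$ at level $t$. The output bit of this stage indicates the message $1$. Its false alarm probability is at most $\delta_0=4^{-k}/2$.

*Squaring.* Next come $r=\lceil\log(3h)\rceil$ rounds of $k$ levels each. Within a round, relays send the number of input bits equal to $1$, capped at $2$. The output bit is $1$ if the count reaches $2$.

After $i$ rounds the false alarm probability is at most $\delta_i$, where $\delta_{i+1}=4^k\delta_i^2$. Thus $4^k\delta_i\le2^{-2^i}$, and $\delta_r\le N^{-3}$. The output of a round is always at least the average of its inputs minus $2^{-k}$. So the total loss in mean under $H_1$ is at most $r2^{-k}=O(1/\log h)$.

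*OR.* Finally, take the OR over $\lceil2\log h\rceil$ levels. The false alarm probability is at most $2h^2N^{-3}\le N^{-2}$, and the OR is at least the average of its inputs. If $d=1$, the miss probability is at most $(1-\sigma/2)^{h^2}\le1/N$. ∎

Apply these rules to every subtree of height $k_0$, and put $\ell=h-k_0$. We obtain $2^\ell=N^{1-o(1)}$ conditionally independent *cleaned bits*. Three facts hold whenever at most $qN$ sensors fail.

- **(F1)** Under $H_0$, the probability that at least $K$ cleaned bits equal $1$ is at most $(N\cdot N^{-2})^{\lceil K\rceil}\le2^{-K}$.
- **(F2)** Under $H_1$, the expected fraction of zeros is at most $1-\sigma(1-q)+o(1)$. It is also at most $q2^{k_0}+1/N$, because at most $qN$ subtrees contain a failed sensor.
- **(F3)** By Hoeffding's inequality [18], the fraction of zeros exceeds its expectation by $\Delta$ or more with probability at most $\exp(-2^{\ell+1}\Delta^2)$. For $\Delta\ge N^{-o(1)}$ this is at most $\exp(-N^{1-o(1)})$.

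The remaining levels only have to distinguish a few ones from a large fraction of ones.

*Proposition 7:* Let $m\ge3$ and $\tau\ge1$ be integers, and let $\rho\in(0,1)$ satisfy $1+\rho^\tau\le2\rho$. Put $z=\rho^{(m-2)\tau}$. There are deterministic $m$-symbol rules on a tree of height $\ell$, with binary inputs and output, such that:

1. if the output is $1$, at least $2^{\ell/\tau-m}$ inputs equal $1$;
2. if the output is $0$, the fraction of inputs equal to $0$ is at least $(1-z)^\ell$.

*Proof.* A message is either silence or a nonnegative integer *rank*. An input $1$ has rank $0$, and an input $0$ is treated as silence.

A node at level $t$ first forms a provisional message. If both children are silent, this is silence. If both have the same rank $r$, it is $r+1$. Otherwise it is the largest rank received.

Let $R_t=\lceil t/\tau\rceil$. A provisional rank above $R_t$ is lowered to $R_t$, and one below $R_t-m+2$ is replaced by silence. Thus each node uses at most $m$ symbols. The output is $1$ if the root has a rank.

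By induction, a node of rank $r$ has at least $2^r$ ones below it. A rank at the root is at least $R_\ell-m+2$, which proves the first claim.

For the second claim, give a rank $r$ at level $t$ the weight $e=\rho^{t-r\tau}$, and give silence the weight $e=0$. We show that the fraction $f$ of zeros below each node satisfies
$$f\ge(1-z)^t(1-e).\tag{10}$$
This holds at level $0$.

The weight $e'$ of the provisional message is at least the average weight of the children. This is clear if both are silent. If both have rank $r$, the average is $\rho^{t-1-r\tau}\le\rho^{t-(r+1)\tau}$. If exactly one has the largest rank $r$, the average is at most
$$\rho^{t-1-r\tau}(1+\rho^\tau)/2\le\rho^{t-r\tau}.$$
Averaging (10) over the children therefore gives $f\ge(1-z)^{t-1}(1-e')$.

If the provisional message is kept, (10) follows, being trivial when $e'>1$. If it is lowered to $R_t$, then $e\ge1$ and (10) is trivial. If a rank $r\le R_t-m+1$ is replaced by silence, then $t-r\tau>(m-2)\tau$. So $e'\le z$, and (10) again follows. At a silent root, (10) is the second claim. ∎

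**Theorem 2.** *Assume (2), and let $3\le m=o(\lambda)$. Then*
$$\log E_N(m,q)\ge(1-o(1))\frac{(m-2)\log N}{\lambda}.$$

*Proof.* Put $\lambda'=\log h$ if $\log(2/q)\le\log^5h$, and $\lambda'=\lambda$ otherwise. In both cases $\lambda'\sim\lambda$. Fix $\eta>0$ and set
$$\rho=2^{-1/(1+\eta)},\qquad\tau=\left\lceil\frac{(1+\eta)^2\lambda'}{m-2}\right\rceil.$$
Since $\rho>1/2$ and $\tau\to\infty$, we have $1+\rho^\tau\le2\rho$ for large $N$. Apply the rules of Proposition 7 to the cleaned bits, noting that $z\le2^{-(1+\eta)\lambda'}$.

By (F1), the Type I error probability is at most $2^{-K}$, where $K=2^{\ell/\tau-m}$. A Type II error requires the fraction of zeros to be at least $(1-z)^\ell\ge4^{-hz}$. We compare this with the expected fraction.

If $\log(2/q)\le\log^5h$, then $hz\le h^{-\eta}$, so the required fraction tends to $1$. By (F2), the expected fraction is at most $1-\sigma(1-\bar q)+o(1)$.

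If $\log(2/q)>\log^5h$, then $hz\le2^{-\eta\lambda}\log(2/q)=o(\log(1/q))$. So the required fraction is at least $2\sqrt q$ for large $N$. Since $k_0=o(\log(1/q))$, the expected fraction is at most $q2^{k_0}+1/N\le\sqrt q$.

In both cases (F3) bounds the Type II error probability by $\exp(-N^{1-o(1)})$. This is less than $2^{-K}$, because $K\le N^{1/\tau}=N^{o(1)}$. Hence
$$\log E_N\ge\frac\ell\tau-m=(1-o(1))\frac{(m-2)h}{(1+\eta)^2\lambda}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## 5. Asymptotic Rates

We first combine the two bounds. We then consider smaller alphabets, larger alphabets, and shared randomness.

### 5.1. Asymptotic decay rate

Theorems 1 and 2 give the main result.

**Corollary 1.** *If (2) holds and $3\le m=o(\lambda)$, then $\log E_N(m,q)\sim(m-2)\log N/\lambda$. In particular, for fixed $m\ge3$ and $q\in(0,1)$,*
$$\log P_N(m,q)^{-1}=N^{(m-2+o(1))/\log\log N}.$$

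Thus three symbols suffice to drive the error probability to zero even if 99% of the sensors fail. On the other hand, no fixed alphabet keeps a polynomial exponent if 1% may fail. A vanishing fraction can have the same effect: for $q=2^{-(\log N)^a}$ with $0<a<1$, the constant $m-2$ only changes to $(m-2)/(1-a)$.

For fixed $m\ge3$ and $q$, inverting the formula shows that the number of sensors needed for error probability $\delta\to0$ is
$$N=\big(\log\delta^{-1}\big)^{(1+o(1))\,\log\log\log\delta^{-1}/(m-2)}.$$
Under independent failures, $O(\log^2\delta^{-1})$ sensors suffice [7], [8].

### 5.2. One-bit messages

**Theorem 3.** *Fix $q\in(0,1)$. Then $E_N(2,q)=O(\log^2N)$. Over all strategies in the message model of [7], the best worst-case decay exponent is $O(\log^3N)$.*

*Proof.* Let $\varepsilon=q/2$, and choose a constant $j$ with $(j+1)/\varepsilon\le\varepsilon2^j$. Since $A=O(h)$, Propositions 3 and 5 give the first claim.

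In the message model of [7], a node with a nonempty working set always sends a bit. So the function $g_v$ constructed in Proposition 4 takes at most two values on nonempty sets. By (C1) and (C3), its value on a singleton is at most $h+1$. Therefore $\max\{1,g_v/(h+1)\}$ is a two-valued cost system.

We may then run the proof of Proposition 5 with $W=(h+1)\Gamma_2(h-j,\varepsilon)=O(h^2)$. The symbols $s_v^\theta$ are bits, so the cost system on the top tree is also two-valued, and the same constant $j$ works. The resulting bound is $4A2^jW=O(h^3)$. ∎

### 5.3. Growing alphabets

For $0<\kappa<1$, let $m_\kappa(N)$ be the smallest $m\ge2$ with $E_N(m,q)\ge N^\kappa$.

**Theorem 4.** *For fixed $q,\kappa\in(0,1)$,*
$$\kappa-o(1)\le\frac{m_\kappa(N)}{\log\log N}\le\frac1{1-\kappa}+o(1).$$

*Proof.* The lower bound follows from Theorems 1 and 3.

For the upper bound, fix $\eta>0$ and $0<\gamma<1-\kappa$. Put
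$$m=2+\left\lceil\frac{(1+\eta)\log h}{\gamma}\right\rceil,\qquad z=2^{-\gamma(m-2)},$$
so that $h^{-1-\eta}/2\le z\le h^{-1-\eta}$.

Above the cleaned bits, use the alphabet $\{0\}\cup\{2^{-\gamma i}:0\le i\le m-2\}$. Each node averages its inputs. It sends $0$ if the average is below $z$, and otherwise rounds the average up to the nearest symbol. By induction, if a node is $t$ levels above cleaned bits whose fraction of ones is $d$, its message $y$ satisfies
$$d-tz\le y\le2^{\gamma t}d.$$

The fusion center decides $1$ if its value is nonzero. This requires at least $z2^{(1-\gamma)\ell}\ge N^\kappa$ ones for large $N$. So (F1) bounds the Type I error probability by $2^{-N^\kappa}$. The decision $0$ requires $d\le hz=o(1)$, which under $H_1$ has probability at most $\exp(-N^{1-o(1)})$ by (F2) and (F3). Let $\eta\to0$ and $\gamma\to1-\kappa$. ∎

In particular, restoring the exponent $\sqrt N$ takes $\log\log\log N+O(1)$ bits per link.

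### 5.4. Shared randomness

As with arbitrarily varying channels [19], shared randomness changes the answer.

*Proposition 8:* Fix $q\in(0,1)$. Suppose that the nodes share a random seed that is independent of the working set, the hypothesis, and the observations, and that errors are averaged over the seed. Then three symbols achieve a worst-case decay exponent of at least $N^{1/3-o(1)}$.

*Proof.* Divide the cleaned bits into subtrees of height $k=\lfloor2\ell/3\rfloor$. In each subtree, let each level use AND or OR according to an independent shared fair bit. If fewer than $k/2-k^{2/3}$ levels use AND, which has probability $o(1)$, the subtree outputs $0$. The remaining levels compute the OR of these outputs.

The decision $1$ requires at least $2^{k/2-k^{2/3}}=N^{1/3-o(1)}$ ones, so (F1) bounds the Type I error probability.

The AND and the OR of two bits add up to the sum of the bits. Hence the expected output of a subtree is at least its expected fraction of ones, minus $o(1)$. By (F2), under $H_1$ the $2^{\ell-k}$ independent outputs have average mean at least $\sigma(1-q)-o(1)$. They all vanish with probability at most $\exp(-N^{1/3-o(1)})$. ∎

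A polynomial exponent needs a long seed. A seed of $b$ uniform bits takes a given value with probability $2^{-b}$, and conditioning on that value leaves an ordinary strategy. So the exponent is at most $E_N(m,q)+b$. For fixed $m$ and $q$, Theorem 1 shows that a polynomial exponent requires $b=N^{\Omega(1)}$.

## 6. Conclusion

We have determined, to first order in its logarithm, the optimal decay exponent of balanced binary relay trees under worst-case sensor failures, for every fixed alphabet of at least three symbols and privately randomized rules. The insensitivity to independent failures found in [7] does not extend to this setting. For a fixed failure fraction the exponent falls to $N^{(m-2+o(1))/\log\log N}$, and a polynomial exponent requires an alphabet of order $\log\log N$. The exact polylogarithmic order for one-bit messages, the exact constant in Theorem 4, and the corresponding rates for trees of higher degree remain open.
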